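# Limits of p-regularity: tangency for analytic mappings and points of odd degree

Claude

*Autonomous unpublished manuscript*

**Abstract** The tangent cone theorems of p-regularity theory deduce from the leading derivative of a degenerate mapping that a direction is tangent to its null set. We study how far such theorems can be extended for real analytic mappings. To every projective variety over $\mathbb R(s)$ we attach a quadratic mapping and a plane. The plane is tangent for all analytic higher-order terms if and only if the variety has no point of odd degree. For an explicit pencil $Q_\lambda:\mathbb R^{26}\to\mathbb R^{21}$ this happens exactly when the ratio of elliptic integrals $K(1-\lambda)/K(\lambda)$ is not a quotient $a/b$ of coprime odd integers. When it is such a quotient, polynomial higher-order terms can reduce the null set to a point, and the least degree needed lies, up to constants, between two positive powers of $ab$. Hence, in this fixed dimension, no countable family of semialgebraic sufficient conditions detects all directions that are tangent for every analytic remainder. Necessary optimality conditions are limited in the same way. The results extend to every order $p\ge2$. Analyticity is essential, since flat remainders destroy the tangency in the pencil.

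**Keywords** Tangent cone · Degenerate mapping · p-regularity · Optimality conditions · Algebraic unsolvability

**Mathematics Subject Classification** 90C30 · 58K40 · 14P10 · 33E05

## 1 Introduction

Optimality conditions for the problem
$$\min\varphi(x)\quad\text{subject to}\quad F(x)=0,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^m$ and $F(0)=0$, depend on knowing the tangent cone at the origin to the null set $M_F=F^{-1}(0)$,
$$TM_F=\{h\mid \operatorname{dist}(\alpha h,M_F)=o(\alpha)\text{ as }\alpha\downarrow0\}.$$
If $F'(0)$ is onto, Lusternik's theorem gives $TM_F=\operatorname{Ker}F'(0)$. We consider the completely degenerate case
$$F(x)=\Phi(x)+O(\|x\|^{p+1}),\tag{1.2}$$
where $\Phi$ is a homogeneous polynomial mapping of degree $p\ge2$.

A zero $h$ of $\Phi$ is tangent if $\Phi'(h)$ is onto (Buchner et al. 1983; Tretyakov 1984). This is the basic result of p-regularity theory, surveyed in Bednarczuk et al. (2025). Bednarczuk and Tretyakov (2017), cited below as BT, weakened the hypothesis by using a chain of directions $h_1,\dots,h_q$ of arbitrary length. They observed that their description of the cone is still incomplete. Other sufficient conditions for solutions to persist are given by Arutyunov and Zhukovskiy (2023).

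One may hope that a sufficiently elaborate hierarchy of chains and factor operators will eventually detect every direction that is tangent for all remainders in (1.2). We show that for analytic remainders, or equivalently polynomial ones, this is impossible already for $n=26$, $m=21$.

The reason is an arithmetic source of tangent directions. By Theorem 3.1, the tangency problem contains the question whether an arbitrary projective variety over $\mathbb R(s)$ has a point of odd degree. In Theorem 3.5 we answer that question for one pencil, where tangency fails on a countable dense set of parameters, and we bound the degrees of the remainders responsible. It follows that the exact condition for tangency under analytic remainders defines a $G_\delta$ set which, in this dimension, is not $F_\sigma$.

Algebraically unsolvable local problems were discovered by Arnold (1970) in stability theory. For systems of equations, Franek and Krčál (2015) proved that persistence of a zero under continuous perturbations of a given size is undecidable. Their instances have unbounded size, so results of that kind leave room for a finite criterion in each dimension. Coffman and Lebl (2017) asked whether a topologically removable isolated zero can be removed by a smooth or an analytic deformation. Our example separates these two classes for non-isolated zeros, and does not answer their question.

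The idea of using algebraic cycles that exist only for special parameters comes from work on sums of three squares (Colliot-Thélène 1993; Benoist 2018) and on real algebraic morphisms of products of elliptic curves (Bochnak and Kucharz 1993). Our contribution is to make a tangent cone detect such cycles.

## 2 Elements of the theory of forced tangents

**Definition 2.1** A *realization* of $\Phi$ is a $C^\infty$ mapping $F$, defined near $0$, that satisfies (1.2). The *forced tangent cone* $T^\omega(\Phi)$ is the intersection of the cones $TM_F$ over all real analytic realizations $F$.

This cone is closed, because every $TM_F$ is closed. It is symmetric, because $(-1)^pF(-x)$ is a realization whenever $F$ is.

**Definition 2.2** For fixed $n,m,p$, an *algebraic tangency test* is a countable union of semialgebraic sets of pairs $(\Phi,h)$, all of which satisfy $h\in T^\omega(\Phi)$.

This is the form of the hypothesis of BT, Theorem 3.5. It asks for an integer $q$, vectors $h=h_1,\dots,h_q$, and projections $P_1,\dots,P_q$ adapted to the images of the operators $F''(0)h_j$. The operator $\sum_jP_jF''(0)h_j$ must be onto, and certain vectors $P_jF''(0)[h_i,h_r]$ must vanish. For each $q$ this is a semialgebraic condition on $(\Phi,h)$, by the Tarski–Seidenberg theorem.

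The corresponding statements of BT for $p\ge3$ need an additional hypothesis.

**Example 2.3** Let
$$F(x)=\big(x_1^2x_3-x_1x_2^2,\ \ x_1x_2x_5,\ \ x_1(x_3^2+x_4^2)+x_2^2x_4+x_1^5\big).$$
The modified 3-factor operator along $e_1,e_2$ is $\xi\mapsto(2\xi_3,\xi_5,2\xi_4)$. It is onto and annihilates $e_1$ and $e_2$. However, a zero with $x_1\ne0$ would satisfy $x_2^2=x_1x_3$ and then $x_3^2+x_3x_4+x_4^2+x_1^4=0$, which is impossible. Thus $e_1\notin TM_F$, and $0$ minimizes $x_1$ on $M_F$. So Theorems 3.11 and 4.4 of BT fail as stated.

No result of BT is used in the proofs below. We need two facts on semianalytic sets (Łojasiewicz 1965; Bierstone and Milman 1988).

- *Curve selection.* Each point in the closure of a semianalytic set is the endpoint of a continuous curve lying otherwise in the set.
- *Łojasiewicz inequality.* If $f,g$ are analytic near a compact semianalytic set and $g$ vanishes at all zeros of $f$ in that set, then $|f|\ge c|g|^\kappa$ on the set for some $c,\kappa>0$.

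**Lemma 2.4** *If $F$ is an analytic realization and $h\notin TM_F$, then for some $c>0$, $\delta\in(0,1]$ and integer $\kappa\ge p$,*
$$\|F(tg)\|\ge ct^\kappa\qquad(0<t\le\delta,\ \|g-h\|\le\delta).\tag{2.1}$$
*Consequently, polynomial realizations alone define the same cone $T^\omega(\Phi)$.*

*Proof* Suppose that $(0,h)$ lies in the closure of $\{(t,g)\mid t>0,\ F(tg)=0\}$. A continuous curve in this set ending at $(0,h)$ takes all small positive values of $t$, so $h\in TM_F$, a contradiction. Hence $F(tg)\neq0$ on a set of the form in (2.1), and the Łojasiewicz inequality gives (2.1). The Taylor polynomial of $F$ of degree $\kappa$ satisfies (2.1) with smaller $c,\delta$, so $h$ is not tangent to its null set either. □

## 3 Points of odd degree and description of forced tangent directions

### 3.1 Case of an arbitrary variety

Put $k=\mathbb R(s)$. Let $N\ge3$ be odd and let $A_i,B_i$ be real symmetric $N\times N$ matrices. Consider the system
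$$f_i(s,v):=v^T(A_i+sB_i)v=0,\qquad i=1,\dots,l,\tag{3.1}$$
in $v=(v_0,\dots,v_{N-1})$. An *odd solution* is a nonzero solution in an extension of $k$ of finite odd degree.

Let $x=(t,s,\rho,z,\zeta,w,y,P)$, where the first five variables are real, $w,y\in\mathbb R^l$, and $P$ is a symmetric $N\times N$ matrix. Matrices carry the trace inner product. Define the quadratic mapping $Q=(Q_1,\dots,Q_5)$ by
$$\begin{aligned}
Q_1&=P^2-\rho P,\\
Q_2&=z^2-(2\rho-\operatorname{tr}P)\operatorname{tr}P,\\
Q_3&=t\zeta-\rho^2,\\
Q_4&=\big(tw_i-\operatorname{tr}((tA_i+sB_i)P)\big)_{i=1}^l,\\
Q_5&=\langle y,w\rangle .
\end{aligned}\tag{3.2}$$
Here $n=5+2l+N(N+1)/2$ and $m=3+l+N(N+1)/2$. For $p\ge2$ and $\sigma\in\mathbb R$ put
$$\Phi=t^{p-2}Q,\qquad h_\sigma=(1,\sigma,0,\dots,0),\qquad \Pi=\{(t,s,0,\dots,0)\}.$$

**Theorem 3.1** *The inclusion $\Pi\subset T^\omega(\Phi)$ holds if and only if (3.1) has no odd solution. If an odd solution exists, there is a polynomial realization $F$ with $h_\sigma\notin TM_F$ for all but finitely many $\sigma$.*

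**Remark 3.2** Every projective variety over $k$ can be presented as in (3.1). A Veronese embedding makes its equations quadratic, with coefficients in $\mathbb R[s]$. To make them affine in $s$, introduce coordinates $v_{j,r}=s^rv_j$ and multiply each relation $v_{j,r+1}-sv_{j,r}=0$ by every coordinate. Extra coordinates whose squares are set to zero make $N$ odd and at least 3.

The equations $Q_1=Q_2=0$ carry a real projective space of even dimension. A remainder induces a vector field on it, which generically has an odd number of zeros. The last equation is a form of the Rabinowitsch trick: a perturbation of it discards the zeros with $w=0$, and these are the ones that solve (3.1).

Write $f\wedge g=fg^T-gf^T$. Fix a skew matrix $J=0\oplus J'$, where $J'$ is invertible of order $N-1$. For real $\Omega$ skew and $P$ symmetric, we use two elementary facts:

- **(a)** The commutator $[\Omega,P]$ is symmetric and orthogonal to $P$ and $P^2$. So $P^2-\rho P+[\Omega,P]=0$ implies $P^2=\rho P$ and $[\Omega,P]=0$.
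- **(b)** If $v\ne0$ and $\Omega$ commutes with $vv^T$, then $\Omega v=0$.

Let $\Omega(s,P)$ be a polynomial with values in skew matrices. Call $\sigma\in\mathbb R$ *good* if $f_i(\sigma,v)=0$ for all $i$ whenever $P=\pm vv^T\neq0$ commutes with $\Omega(\sigma,P)$.

**Lemma 3.3** *If $\ell\ge\max(2,\deg\Omega)$ is an integer, then $\Phi$ has a polynomial realization of degree at most $\ell+2p$ such that, at each of its zeros $x\ne0$, we have $t\neq0$ and $s/t$ is not good.*

*Proof* Put $\tilde\Omega=t^\ell\Omega(s/t,P/t)$ and
$$F=t^{p-2}\big(Q_1+[\tilde\Omega,P],\ Q_2+\|x\|^4,\ Q_3,\ Q_4,\ Q_5\big)+(0,0,0,0,\|x\|^{2p}).$$
This is a realization of the required degree. Let $F(x)=0$ with $x\neq0$. The last equation shows that the factor $t^{p-2}$, which is $1$ when $p=2$, is nonzero.

By (a), $P^2=\rho P$ and $[\tilde\Omega,P]=0$. Thus $\operatorname{tr}P=r\rho$ with $r=\operatorname{rank}P$. The second equation gives $r(2-r)\rho^2>0$, so $r=1$ and $\rho\ne0$. The third gives $t\ne0$.

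Now $P/t$ has rank one and commutes with $\Omega(s/t,P/t)$. If $s/t$ were good, the fourth equation would give $w=0$, and the fifth would give $x=0$. □

The converse direction rests on the next proposition. Its parity argument follows the algebraic proofs of the Borsuk–Ulam theorem (Behrend 1939; Pfister 1995).

**Proposition 3.4** *Let $F$ be a polynomial realization of degree $D$ with $h_\sigma\notin TM_F$ for some $\sigma$. Then (3.1) has a nonzero solution $v$ in an extension $k'/k$ of odd degree $d\le(5D)^m$. If $v_0\neq0$, the function $sv_1^2/v_0^2$ has degree at most $2(5D)^m$ on the complex curve with function field $k'(i)$.*

For the proof we need the following standard results.

- **Transfer** (Bochnak et al. 1998). A first-order statement with real parameters that holds in $\mathbb R$ holds in every real closed extension of $\mathbb R$.
- **Bézout inequality** (Heintz 1983). The components of the intersection of an irreducible affine variety $V$ with a hypersurface of degree $\Delta$ have total degree at most $\Delta\deg V$.
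- **Valuations** (Engler and Prestel 2005). The natural valuation of $k((\theta))((\varepsilon))$, with residue field $k$, is henselian. It therefore extends uniquely to every algebraic extension. Since $\operatorname{char}k=0$, the residue degree of a finite extension divides its degree. A convex subring of a real closed field is a valuation ring with real closed residue field, and the residue map preserves $\le$.

*Proof of Proposition 3.4*

*Step 1. A square system.* Write
$$G(t,u):=t^{-p}F(t,tu)=Q(1,u)+t\,r(t,u),$$
where $r$ is a polynomial mapping. By Lemma 2.4,
$$\|G(t,u)\|\ge ct^\kappa\qquad(0<t\le\delta,\ \|(1,u)-h_\sigma\|\le\delta).\tag{3.3}$$
Fix $\rho\in(0,1]$, to be chosen small. Introduce unknowns $\xi=(P,z,\zeta,w,\eta)\in\mathbb R^m$ and a parameter $\theta$, and substitute
$$t=\theta\|w\|^2,\qquad u=u(s,\xi)=(s,\rho,z,\zeta,w,\eta w,P).$$
Define $H(s,\theta,\xi)$ by $H_j=G_j$ for $j\le4$ and $H_5=\eta+\theta r_5$. Then $G_5=\|w\|^2H_5$ and $\deg H\le3(D-p)+2D\le5D$. Moreover,
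$$H(s,0,\xi)=\Big(P^2-\rho P,\ z^2-(2\rho-\operatorname{tr}P)\operatorname{tr}P,\ \zeta-\rho^2,\ \big(w_i-\operatorname{tr}((A_i+sB_i)P)\big)_i,\ \eta\Big).\tag{3.4}$$

At a zero of (3.4) with $|s-\sigma|\le1$, the matrix $P/\rho$ is an orthogonal projection. It follows that either $z=0$, or $z=\pm\rho$ and $\operatorname{rank}P=1$. Also $\|\xi\|<C\rho$, with $C$ independent of $\rho$. These statements hold over every real closed extension of $\mathbb R$. Put
$$U=\{\xi\mid \|\xi\|<C\rho,\ z>\rho/2\},$$
and choose $\rho$ so that $\|(1,u(\sigma,\xi))-h_\sigma\|\le\delta/2$ on $U$.

*Step 2. The Brouwer degree of $H(\sigma,0,\cdot)$ on $U$ is $\pm1$.* Add $\nu[J,P]$, $0\le\nu\le1$, to the first component. By (a) this creates no new zeros, so there are none on $\partial U$. By (b), for $\nu=1$ there is exactly one zero in $U$, and it has $P=\rho e_0e_0^T$. At this zero the derivative of the first component is
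$$\begin{pmatrix}\omega&f^T\\ f&W\end{pmatrix}\mapsto\begin{pmatrix}\rho\omega&(J'f)^T\\ J'f&-\rho W+[J',W]\end{pmatrix}.$$
It is invertible, because $J'$ is invertible and $[J',W]\perp W$. The full Jacobian is block triangular, with further diagonal blocks $2\rho,1,I,1$. This proves the claim.

Consequently, for $(s,\theta,\beta)$ in a fixed neighbourhood of $(\sigma,0,0)$, if $\beta$ is a regular value of $H(s,\theta,\cdot)$, then it has an odd number of preimages in $U$. This number is at most $(5D)^m$, so the assertion is first-order and transfers.

*Step 3. A solution of odd degree.* Order $L=k((\theta))((\varepsilon))$ by taking $s-\sigma$, $\theta$, $\varepsilon$ positive and infinitesimal over $\mathbb R$, $k$, $k((\theta))$, respectively. Let $R$ be the real closure of $L$. Let $\mathcal O$ be the valuation ring of the algebraic closure $R(i)$, and denote residues by bars. By uniqueness of the extension, $\mathcal O\cap R$ is the convex hull of $k$ in $R$.

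The critical values of $H(s,\theta,\cdot):R(i)^m\to R(i)^m$ lie in a proper algebraic subset. So some $\varepsilon\beta_0$ with $\beta_0\in\mathbb Q^m$ is a regular value. The set
$$S=\{\xi\in\mathcal O^m\mid H(s,\theta,\xi)=\varepsilon\beta_0,\ \bar z=\rho\}$$
is finite and invariant under $\operatorname{Gal}(R(i)/L)$.

We claim that $S\cap R^m$ is the set of all solutions in $U(R)$, the set defined over $R$ by the inequalities of $U$. A solution in $U(R)$ is bounded, and its residue is a zero of (3.4) with $\bar z\ge\rho/2$. Hence $\bar z=\rho$. Conversely, a point of $S\cap R^m$ has $\|\bar\xi\|<C\rho$ and $\bar z>\rho/2$, and strict inequalities between residues lift.

By Step 2, $|S\cap R^m|$ is odd. Conjugation pairs off the other points of $S$, so $|S|$ is odd. Some Galois orbit in $S$ therefore has odd size, and it contains a point $\xi$ fixed by conjugation. Then $\xi\in U(R)$ and $[L(\xi):L]$ is odd. Hence $k'=k(\bar\xi)$ has odd degree $d$ over $k$.

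*Step 4. We have $\bar w=0$.* Otherwise $\|w\|^2$ is a positive unit of $\mathcal O$, so $\theta^2\le t=\theta\|w\|^2\le\delta$. Transferring (3.3) to $R$ gives
$$c\,\theta^{2\kappa}\le\|G(t,u(s,\xi))\|\le C'\varepsilon$$
with real $C'$. This contradicts the choice of the ordering.

The symmetric matrix $\bar P$ has rank one. So it is a nonzero multiple of $vv^T$, where $v\in k'^N$ is one of its nonzero columns. By (3.4) and $\bar w=0$, the vector $v$ solves (3.1).

*Step 5. The bounds.* Evaluation at $(s,\theta,\varepsilon,\xi)$ maps the complex polynomial ring in $m+3$ variables to $\mathcal O$. Pull back three prime ideals of the valuation ring $\mathcal O$: the zero ideal, the radical of $\varepsilon\mathcal O$, and the maximal ideal. They define irreducible varieties $V_0\supset V_1\supset V_2$.

The elements $s,\theta,\varepsilon$ are algebraically independent, and $\partial H/\partial\xi$ is invertible at our point. So $V_0$ is a three-dimensional component of $\{H=\varepsilon\beta_0\}$.

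The coordinate $\varepsilon$ vanishes on $V_1$ but not on $V_0$. The coordinate $\theta$ vanishes on $V_2$ but not on $V_1$. The coordinate $s$ is nonconstant on $V_2$. Thus the dimensions are $3,2,1$, and each of $V_1,V_2$ is a component of a hyperplane section of its predecessor. By the Bézout inequality, $\deg V_2\le(5D)^m$.

The function field of $V_2$ is $k'(i)$. On this curve $s$ has degree $d\le\deg V_2$, and $sv_1^2/v_0^2=s\bar P_{11}/\bar P_{00}$ has degree at most $2\deg V_2$. □

*Proof of Theorem 3.1* If there is no odd solution, Lemma 2.4 and Proposition 3.4 show that every $h_\sigma$ lies in $T^\omega(\Phi)$. This cone is closed and symmetric, so it contains $\Pi$.

Conversely, take an odd solution and normalize one coordinate to $1$. The remaining coordinates generate a field of odd degree $d$ over $k$, and some real linear combination $\alpha$ of them is a primitive element. In suitable real orthonormal coordinates the solution is therefore
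$$(1,b_1(\alpha),\dots,b_{N-1}(\alpha)),\qquad b_j\in k[T],\quad b_1=T.$$
Let $g_j$ be the remainder of $b_j^d$ modulo the minimal polynomial of $\alpha$. That polynomial is then $T^d-g_1$. Define forms of degree $d$ by
$$\phi_j(v)=v_j^d-v_0^dg_j(v_1/v_0),\qquad \phi=(0,\phi_1,\dots,\phi_{N-1}).$$
Since $\deg g_j<d$, we have $\phi_j=v_j^d$ when $v_0=0$.

Let $c(s)$ be a common denominator of the coefficients of all $b_j$ and $g_j$. The entries of $c(s)\,(J\phi(v))\wedge v$ are forms of even degree $d+1$ in $v$. So this matrix equals $\Omega(s,vv^T)$ for a skew polynomial matrix $\Omega(s,P)$, homogeneous in $P$. We show that every $\sigma$ with $c(\sigma)\neq0$ is good.

Let $P=\pm vv^T\ne0$ commute with $\Omega(\sigma,P)$. By (b), $J\phi(v)=\gamma v$ for some real $\gamma$. If $v_0=0$, then
$$0=\langle J\phi,\phi\rangle=\gamma\sum_jv_j^{d+1}.$$
This gives $\gamma=0$, hence $\phi=0$ and $v=0$, a contradiction. So we may assume $v_0=1$. The zeroth coordinate of $J\phi$ vanishes, so again $\gamma=0$ and $\phi(v)=0$.

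Divisibility by the monic polynomial $T^d-g_1$ survives the substitution $s=\sigma$. As $v_1$ is a root of the specialized polynomial, we get $v_j^d=g_j(v_1)=b_j(v_1)^d$. Since $d$ is odd, $v_j=b_j(v_1)$. Each $f_i(s,(1,b_1,\dots,b_{N-1}))$ is divisible by $T^d-g_1$, so $f_i(\sigma,v)=0$.

Lemma 3.3 now gives a polynomial realization whose null set lies in finitely many hyperplanes $s=\sigma_jt$. Its tangent cone lies in the same hyperplanes. □

### 3.2 Case of Jacobi's quadrics

Take $N=5$, $l=3$ and, for $0<\lambda<1$,
$$f_1=sv_1^2+(1-s)v_2^2-v_0^2,\qquad f_2=\lambda sv_1^2+(1-\tfrac s2)v_3^2-v_0^2,\qquad f_3=v_4^2.\tag{3.5}$$
Then (3.2) gives $Q_\lambda:\mathbb R^{26}\to\mathbb R^{21}$, which is affine in $\lambda$. Put $\Phi_\lambda=t^{p-2}Q_\lambda$ and
$$K(\lambda)=\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{1-\lambda\sin^2\vartheta}},\qquad\tau(\lambda)=\frac{K(1-\lambda)}{K(\lambda)}.$$
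The function $\tau$ is a decreasing homeomorphism of $(0,1)$ onto $(0,\infty)$. Hence
$$\Sigma=\{\lambda\mid\tau(\lambda)=a/b\text{ with }a,b\text{ coprime odd positive integers}\}$$
is countable and dense in $(0,1)$.

**Theorem 3.5** *Let $p\ge2$ and $0<\lambda<1$.*

1. *If $\lambda\notin\Sigma$, then $\Pi\subset TM_F$ for every analytic realization $F$ of $\Phi_\lambda$.*
2. *If $\lambda\in\Sigma$ and $\tau(\lambda)=a/b$ in lowest terms, some polynomial realization of degree at most $6ab+2p$ has $M_F=\{0\}$. Every polynomial realization with $\Pi\not\subset TM_F$ has degree at least $\frac15(ab/2)^{1/42}$.*
3. *For every $\lambda$ there is a $C^\infty$ realization $F$, with $F-\Phi_\lambda$ flat at $0$, such that $h_0\notin TM_F$.*

**Example 3.6** We have $\tau(1/2)=1$, so $1/2\in\Sigma$. If $\tau(\lambda)$ is rational, the lattice $\mathbb Z+i\tau(\lambda)\mathbb Z$ has complex multiplication. Its invariant
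$$j=\frac{256(1-\lambda+\lambda^2)^3}{\lambda^2(1-\lambda)^2}$$
is then an algebraic integer (Silverman 1994, Theorem II.6.1). For $\lambda=1/3$ we get $j=21952/9$, so $1/3\notin\Sigma$. Thus higher-order terms can isolate the zero of $Q_{1/2}$, while no analytic terms can isolate the zero of $Q_{1/3}$.

For the proof we recall some facts on the Jacobi functions $\operatorname{sn}_\lambda,\operatorname{cn}_\lambda,\operatorname{dn}_\lambda$ of modulus $\sqrt\lambda$ (see Whittaker and Watson 1927, Chap. 22). Write $K=K(\lambda)$, $K'=K(1-\lambda)$ and $\Lambda=4K\mathbb Z+4iK'\mathbb Z$.

- The map $(1:\operatorname{sn}_\lambda:\operatorname{cn}_\lambda:\operatorname{dn}_\lambda)$ identifies $\mathbb C/\Lambda$ with the projective curve
$$E_\lambda:\quad X_1^2+X_2^2=X_0^2,\quad\lambda X_1^2+X_3^2=X_0^2,$$
and commutes with conjugation.
- The first function is odd and the other two are even. Translation by $2K$ multiplies them by $(-1,-1,1)$, and translation by $2iK'$ multiplies them by $(1,-1,-1)$.
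- The function $\operatorname{sn}_\lambda^2$ has order two for the periods $2K,2iK'$. It generates the field of even elliptic functions with these periods.

We omit the subscript when $\lambda=1/2$, and put $K_0=K(1/2)$.

The first part of the next lemma is Jacobi's transformation of odd order. The second combines Abel's theorem with an area proof of a Castelnuovo–Severi type inequality.

**Lemma 3.7**

1. *If $\lambda\in\Sigma$ and $\tau(\lambda)=a/b$ in lowest terms, then (3.5) has a solution in $\mathbb R[s]^5$ of degree at most $3ab$ whose entries have no common zero.*
2. *If (3.5) has a nonzero solution $v$ in an extension $k'/k$ of odd degree $d$, then $v_0\ne0$ and $\lambda\in\Sigma$. Moreover $ab\le de$, where $\tau(\lambda)=a/b$ in lowest terms and $e$ is the degree of $g=sv_1^2/v_0^2$ on the curve with function field $k'(i)$.*

*Proof* 1. Put $\mu=aK/K_0=bK'/K_0$. Since $a$ and $b$ are odd, the even functions
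$$\frac{\operatorname{sn}_\lambda(\mu u)}{\operatorname{sn}u},\qquad\frac{\operatorname{cn}_\lambda(\mu u)}{\operatorname{cn}u},\qquad\frac{\operatorname{dn}_\lambda(\mu u)}{\operatorname{dn}u}$$
have periods $2K_0,2iK_0$. They are real on the real axis, so they are real rational functions $v_1,v_2,v_3$ of $s=\operatorname{sn}^2u$. As $\operatorname{cn}^2u=1-s$ and $\operatorname{dn}^2u=1-s/2$, the vector $(1,v_1,v_2,v_3,0)$ solves (3.5).

The squares of the three numerators have degree $ab$ as functions of $s$. Thus $2\deg v_j\le ab+1\le 2ab$. Multiplying by the least common denominator gives the required solution.

2. Clearly $v_4=0$. If $v_0=0$, then $v_1\ne0$ and $(v_2/v_1)^2=s/(s-1)$. This is impossible in an extension of odd degree. So we normalize $v_0=1$.

Let $\Gamma$ be the compact Riemann surface of $k'(i)$. For $u$ outside a discrete subset of $\mathbb C$, the equation $s(\gamma)=\operatorname{sn}^2u$ has $d$ distinct solutions $\gamma_j(u)\in\Gamma$, locally holomorphic in $u$. The points
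$$\big(1:v_1(\gamma_j)\operatorname{sn}u:v_2(\gamma_j)\operatorname{cn}u:v_3(\gamma_j)\operatorname{dn}u\big)$$
lie on $E_\lambda$, and so define $u_j(u)\in\mathbb C/\Lambda$.

The sum $\psi=\sum_ju_j$ is single-valued. Near an exceptional point $u^*$, the coordinates above are meromorphic in a root of $u-u^*$, so each branch has a limit in $E_\lambda$. Hence $\psi$ extends to a holomorphic map $\mathbb C\to\mathbb C/\Lambda$.

The sign rules and the oddness of $d$ give
$$\psi(u+2K_0)=\psi(u)+2K,\qquad\psi(u+2iK_0)=\psi(u)+2iK'.$$
Therefore $\psi'$ is entire and doubly periodic, and so equals a constant $\mu$. The functions in $k'$ commute with the conjugation of $\Gamma$. Thus $\psi(\bar u)=\overline{\psi(u)}$, and $\mu$ is real. The two displayed relations now say that
$$\mu K_0=a'K=b'K'$$
with odd integers $a',b'$. Hence $\tau(\lambda)=a'/b'$, so $\lambda\in\Sigma$ and $ab\le a'b'$.

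Give the Riemann sphere the measure whose pullback by $\operatorname{sn}_\lambda^2$ is Lebesgue measure. Its total mass is $2KK'$. We have $g\circ\gamma_j=\operatorname{sn}_\lambda^2\circ u_j$. As $u$ runs over the square with sides $2K_0,2iK_0$, the points $\gamma_j(u)$ together cover almost all of $\Gamma$ exactly twice. So the integral of $\sum_j|u_j'|^2$ over this square is $4eKK'$. Integrating the Cauchy–Schwarz inequality $\mu^2\le d\sum_j|u_j'|^2$ gives $\mu^2K_0^2\le deKK'$, that is, $a'b'\le de$. □

*Proof of Theorem 3.5* Part 1 follows from Theorem 3.1 and Lemma 3.7(2).

For part 2, regard a real vector $v=(v_0,\dots,v_3,0)$ as a quaternion and put
$$\Omega_v=\mathbf iv\wedge\mathbf jv+\mathbf kv\wedge e_4.$$
If $v\neq0$, the vectors $v,\mathbf iv,\mathbf jv,\mathbf kv,e_4$ form an orthogonal basis, so $\operatorname{Ker}\Omega_v=\mathbb Rv$. Take $\Omega=\Omega_{v(s)}$ with $v(s)$ from Lemma 3.7(1). By (b), every real $\sigma$ is good. Lemma 3.3 with $\ell=6ab$ gives a realization with $M_F=\{0\}$.

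Now let $F$ be a polynomial realization of degree $D$ with $\Pi\not\subset TM_F$. Since $TM_F$ is closed, it omits some $h_\sigma$ or $-h_\sigma$. Replacing $F$ by $(-1)^pF(-x)$ if necessary, we may assume that it omits $h_\sigma$. Proposition 3.4 with $m=21$ and Lemma 3.7(2) give $ab\le2(5D)^{42}$.

For part 3, observe that
$$v(\sigma)=\big(1,0,(1-\sigma)^{-1/2},(1-\sigma/2)^{-1/2},0\big)$$
solves (3.5) at $s=\sigma$ for $|\sigma|<1$. Let $\chi$ be smooth, compactly supported in $(-1,1)$, and equal to $1$ on $[-\frac12,\frac12]$. Put
$$F=\Phi_\lambda+t^{p-2}e^{-1/t^2}\big(\chi(s/t)[\Omega_{v(s/t)},P],\ 1,\ 0,\ 0,\ 1\big).$$
The added term extends smoothly to $t=0$, with all derivatives zero there. The argument of Lemma 3.3, with $e^{-1/t^2}$ as the positive term, shows that $F$ has no zeros with $t\neq0$ and $|s/t|\le\frac12$. Hence $h_0\notin TM_F$. □

**Corollary 3.8** *For all $n,m,p$, the set $\mathcal T=\{(\Phi,h)\mid h\in T^\omega(\Phi)\}$ is $G_\delta$. For $n=26$, $m=21$ and any $p\ge2$, it is not $F_\sigma$. In this dimension, every algebraic tangency test accepts $(\Phi_\lambda,h_0)$ for at most countably many $\lambda\in(0,1)$, although $(\Phi_\lambda,h_0)\in\mathcal T$ for all but countably many.*

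*Proof* By Lemma 2.4, the complement of $\mathcal T$ is the union over $D$ of the sets of pairs for which some polynomial realization of degree at most $D$ has $h\notin TM_F$. Each of these sets is semialgebraic by the Tarski–Seidenberg theorem, and hence $F_\sigma$.

By Theorem 3.5, $(\Phi_\lambda,h_0)\in\mathcal T$ exactly when $\lambda\notin\Sigma$. A semialgebraic subset of $(0,1)$ that avoids the dense set $\Sigma$ is finite, which proves the last assertion. An $F_\sigma$ subset that avoids $\Sigma$ is meagre. By Baire's theorem it cannot equal $(0,1)\setminus\Sigma$. □

## 4 Degenerate optimization problems

We return to problem (1.1), with $F$ a realization of $\Phi_\lambda$.

**Theorem 4.1** *Let $p\ge2$, $0<\lambda<1$, and let $\varphi$ be differentiable at $0$ with $\varphi'(0)|_\Pi\ne0$. There is an analytic realization $F$ of $\Phi_\lambda$ for which $0$ is a local minimizer of (1.1) if and only if $K(1-\lambda)/K(\lambda)$ is a quotient of odd integers. In that case $F$ can be taken polynomial.*

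*Proof* If $\lambda\in\Sigma$, use the realization with $M_F=\{0\}$. Otherwise choose $h\in\Pi$ with $\langle\varphi'(0),h\rangle<0$. For every analytic realization, Theorem 3.5 gives feasible points $\alpha h+o(\alpha)$. At these points $\varphi<\varphi(0)$ for small $\alpha>0$. □

**Corollary 4.2** *Consider a necessary optimality condition valid for all polynomial problems (1.1), (1.2) with $n=26$, $m=21$ and given $p\ge2$. Suppose that it consists of countably many semialgebraic requirements on $(\varphi'(0),\Phi)$. For $\varphi(x)=t$ and $\Phi=\Phi_\lambda$, the condition holds for all but countably many $\lambda\in(0,1)$. Yet for $\lambda\notin\Sigma$ the origin is not a local minimizer for any analytic realization.*

*Proof* By Theorem 4.1, each requirement holds on $\Sigma$. Being semialgebraic, it then holds for all but finitely many $\lambda$. The last assertion is also part of Theorem 4.1. □

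The multiplier rule of BT, Theorem 4.3, imposed for all admissible chains, has the form considered here, with one requirement for each length $q$.

**Example 4.3** (Continuation of Example 3.6) Let $\varphi(x)=t$ and let $F$ be any $C^\infty$ realization of $Q_{1/3}$. No sufficient optimality condition involving only finitely many derivatives at $0$ can hold. If one did, it would also hold with $F$ replaced by a Taylor polynomial, contrary to Theorem 4.1.

## 5 Conclusions

For analytic and polynomial mappings, p-regularity cannot be completed by adding countably many algebraic conditions on the leading derivative, even in a fixed dimension. A direction may be tangent because a variety over $\mathbb R(s)$ has no point of odd degree. In the pencil $Q_\lambda$ this is decided by a ratio of periods, and the degree needed to destroy tangency is unbounded.

These conclusions concern analytic remainders. By Theorem 3.5(3), our example does not decide whether tangency under all $C^3$ or all $C^\infty$ remainders has a semialgebraic description in each dimension. We do not claim that the dimensions $26$ and $21$, or the exponent $1/42$, are optimal.
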